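# The Exact Cost of Choosing Data Sources for Semiparametric Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Inference after online data collection is usually justified by assuming that the share of queries sent to each data source converges. An analyst who picks sources after seeing interim results cannot promise this. We determine the worst-case behavior of the Wald statistic for a scalar target over all collection policies. It depends on two numbers computed from the moment conditions: an integer $r$, no larger than the number of sources, and a volume $\mu$. We prove that the largest probability of crossing a high threshold is asymptotically $\mu$ times the corresponding probability for a chi process with $r$ degrees of freedom. We also give a necessary and sufficient integral test for a boundary to hold eventually under every policy. In particular, the law of the iterated logarithm keeps its classical constant, however many sources there are and however unevenly they are sampled. We construct finite-sample confidence sequences that attain this constant. The asymptotic results carry over to nonlinear moment conditions with estimated nuisance functions, under a vanishing share of exploration.

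## 1 Introduction

Many statistical and causal parameters are estimated by combining several data sources, and an analyst can often choose which source to query next. Gupta, Lipton and Childers (2021, 2024) formalized this as *Online Moment Selection* (OMS). They estimate the target by the generalized method of moments (GMM) and supply confidence intervals and confidence sequences for it. These guarantees assume that the vector of sampling shares converges.

Convergence holds for the policies they design, but data collection seldom follows a single algorithm. Prices change, sources become unavailable, and a surprising interim estimate prompts a purchase from a different vendor. A reader of the final analysis may not know how any of these choices were made. It is therefore important to know what the reported standard error means when the policy is unrestricted.

The effect of the policy can be large. Take $K$ sources that return independent fair signs, and let the target be the sum of their means. Query each source until its running total first equals $b$. If this takes $n_k$ queries, the Wald statistic is $(\sum_k b^2/n_k)^{1/2}$. By the first-passage law for random walks, it converges as $b\to\infty$ to a chi variable with $K$ degrees of freedom. The analyst has fixed one target in advance and discarded no data, yet has gained $K-1$ degrees of freedom.

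In this work, we show that this is the general mechanism and measure it exactly. Each allocation of the budget has a least favorable direction for the target. The dimension of the set of these directions gives an integer $r$, and its volume gives a constant $\mu$ (Section 3). We prove that, at high thresholds, the worst policy inflates the Wald test as much as running $\mu$ tests with $r$ degrees of freedom each (Section 4.1). We then characterize the boundaries that every policy eventually respects (Section 4.2).

Next, we construct confidence sequences that are valid under every policy (Section 5). Their asymptotic width equals the best width under a fixed allocation, so the freedom to choose sources costs nothing to first order. These results are proved for the linearized statistic, with no exploration requirement. Finally, we transfer them to the semiparametric GMM estimator (Section 6).

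## 2 Related Work

The classical route to inference from adaptive data is a stability condition on the design (Lai and Wei, 1982). Without stability, one can restore normality by reweighting or debiasing the estimator (Deshpande et al., 2018; Hadad et al., 2021; Khamaru et al., 2021). We keep the usual estimator and find its worst-case behavior. Asymptotic confidence sequences for semiparametric targets were developed by Waudby-Smith et al. (2024) and Dalal et al. (2024).

Another line of work gives bounds that hold under arbitrary sampling. For $D$ parameters, the squared threshold of Abbasi-Yadkori et al. (2011) grows like $D\log t$. Lattimore (2023) showed that this is necessary for a scalar target when the covariates are unrestricted. Whitehouse et al. (2023) obtain an iterated logarithm plus $D$ times the log condition number of the design. With finitely many sources, Kaufmann and Koolen (2021) pay one iterated logarithm per source. Vovk and Wang (2026) show that an iterated logarithm is needed even at a fixed horizon. Our threshold has one iterated logarithm, with the optimal coefficient, and no condition number.

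In clinical trials, Proschan and Hunsberger (1995) and Graf and Bauer (2011) computed the largest type I error attainable with one interim look. Robbins and Siegmund (1974) showed that a two-sample comparison keeps its Brownian structure when the allocation rule is location invariant. We optimize over all sequential rules, for general moment conditions.

Our proofs use the method of mixtures (Robbins, 1970) and the mixture change of measure developed for repeated likelihood ratio tests (Lai and Siegmund, 1977; Lalley, 1983). The constant $\mu$ is in the spirit of the tube formula of Hotelling (1939). The polyhedral geometry of weighted least squares solutions, which underlies Lemma 1, was studied by Ben-Tal and Teboulle (1990) and Hanke and Neumann (1993).

The framework is that of Gupta et al. (2024). We go beyond their inference results in three ways: (1) the sampling shares need not converge, (2) the width of the confidence sequence has the optimal rate and constant, and (3) we prove matching lower bounds.

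## 3 Online Moment Selection with an Arbitrary Policy

### 3.1 Setup

There are $K$ data sources $P_1,\dots,P_K$. At time $t$, a *policy* picks a source $k_t$, using past observations and independent randomization, and receives a fresh draw $O_t\sim P_{k_t}$. Let $n_t\in\mathbb N^K$ count the queries to each source. By convention, the first $K$ queries visit each source once, and statistics are evaluated for $t\ge K$. A policy is *balanced* if $\liminf_t\min_k n_{t,k}/t>0$ almost surely.

**Notation.** We write $\|x\|_A^2=x^\top Ax$. Squares, square roots and absolute values of vectors are taken coordinatewise. Constants $C$ may depend on the sources and may change between occurrences.

**The moment conditions.** Source $k$ has a moment vector $\psi_k(O;\theta,\eta)\in\mathbb R^{M_k}$ with mean zero at the true values $(\theta^*,\eta^*)$. Here $\theta\in\mathbb R^D$, $\eta$ is a nuisance parameter, and $M=\sum_kM_k$. A moment available from several sources is listed once for each. The target is $\beta^*=f(\theta^*)$, and $c=\nabla f(\theta^*)$.

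At the true values, let $G_k=\mathbb E_k\partial_\theta\psi_k$ and $\Omega_k=\mathbb E_k\psi_k\psi_k^\top$. The *score* $s_k=-G_k^\top\Omega_k^{-1}\psi_k$ has mean zero and covariance $I_k=G_k^\top\Omega_k^{-1}G_k$.

**Assumption 1.** (a) The matrices $\Omega_k$ and $\sum_kI_k$ are nonsingular, and $c\ne0$. (b) Each $s_k$ has a finite moment generating function near zero.

**The Wald statistic.** For $n\in(0,\infty)^K$, define
$$I(n)=\sum_kn_kI_k,\qquad \tau(n)=\frac1{c^\top I(n)^{-1}c},\qquad u(n)=\tau(n)I(n)^{-1}c .$$
Thus $\tau(n)$ is the information about the target and $u(n)$ is the least favorable direction. They satisfy
$$c^\top u=1,\qquad Iu=\tau c,\qquad \|u\|_I^2=\tau. \tag{1}$$
With $S_t=\sum_{i\le t}s_{k_i}(O_i)$ and $\tau_t=\tau(n_t)$, the linearized Wald statistic is
$$Z_t=\sqrt{\tau_t}\,c^\top I(n_t)^{-1}S_t=u(n_t)^\top S_t/\sqrt{\tau_t}.$$
If $\psi_k=Y-X_k\theta$, with $X_k$ and $\Omega_k$ known and $f$ linear, then $Z_t$ is exactly $\sqrt{\tau_t}(\widehat\beta_t-\beta^*)$ for generalized least squares. Section 6 treats the general case.

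**Definition 1 (Degrees of freedom and multiplicity).** Let $\mathcal U=\{u(n):n\in(0,\infty)^K\}$, a semialgebraic set, and let $r=1+\dim\mathcal U$. At a point $u$ where $\mathcal U$ is a smooth $(r-1)$-manifold, let the columns of $E_u$ be an orthonormal basis of its tangent space. For $u(n)=u$, put $H(n)=E_u^\top I(n)E_u/\tau(n)$. Define
$$\rho(u)=\sup_{n:\,u(n)=u}\sqrt{\det H(n)},\qquad \mu=\frac{\Gamma(r/2)}{\pi^{r/2}}\int_{\mathcal U}\rho(u)\,du,$$
where $du$ is surface measure. If $r=1$, then $\mathcal U$ is a point and $\mu=1$.

Differentiating $n\mapsto I(n)^{-1}c$ shows that $r$ is the maximal rank of $[I_1u(n),\dots,I_Ku(n)]$. Hence $r\le\min(K,D)$, and $r$ can be computed at a randomly chosen allocation.

### 3.2 Examples

The first three examples cover the applications in Gupta et al. (2024).

**Example 1 (Backdoor and frontdoor estimators).** If each source separately estimates the same scalar parameter, then $D=1$ and $r=\mu=1$. Whenever $r=1$, the process $\sqrt{\tau_t}Z_t$ is a martingale with predictable variation $\tau_t$ under every policy.

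**Example 2 (Two-sample IV, LATE and Neyman allocation).** If $M=D$, a linear reparametrization gives each source its own block of parameters. Then $1/\tau=\sum_kv_k/n_k$ for constants $v_k\ge0$, and $r$ is the number of positive $v_k$. The set $\mathcal U$ is an open simplex with coordinates $p_k=\tau v_k/n_k$, and $I/\tau$ is the Fisher metric $\sum_k dp_k^2/p_k$. Its volume is $\pi^{r/2}/\Gamma(r/2)$, so $\mu=1$. Two-sample IV has $r=2$ when $\beta^*\neq0$.

**Example 3 (Combining observational datasets).** One source estimates both the effect and its confounded version, with correlation $\omega\ne0$ between the two moments. A second source estimates only the confounded version. The geometry is that of Example 2, with one coordinate restricted to $(0,\omega^2)$. Thus $r=2$ and $\mu=(2/\pi)\arcsin|\omega|$.

**Example 4 (Dose response).** Consider the slope of a linear regression with unit noise variance and doses $x_1<\dots<x_K$. Here $u(n)=(-\bar x,1)$, where $\bar x$ is the mean dose, and $H(n)$ is the reciprocal of the dose variance. For $\bar x\in(x_k,x_{k+1})$, the infimum of that variance is $(\bar x-x_k)(x_{k+1}-\bar x)$. Each gap contributes $\pi$ to the integral, so $r=2$ and $\mu=K-1$.

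## 4 Worst-Case Data Collection

### 4.1 The Exact Crossing Probability

Our main result gives the largest error probability of a Wald test that is monitored while the information grows by a factor $R$. The proof is in Appendix B.

**Theorem 1.** *Suppose that (i) Assumption 1 holds; (ii) $R>1$ is fixed; and (iii) $z\to\infty$ and $a/z^6\to\infty$. Then $0<\mu<\infty$, and*
$$\sup_{\text{policies}}\mathbb P\big(\exists t:\ \tau_t\in[a,Ra],\ |Z_t|\ge z\big)\ \sim\ \mu\,\log R\ \frac{z^re^{-z^2/2}}{2^{r/2}\,\Gamma(r/2)}. \tag{2}$$

Without the factor $\mu$, the right side is the classical asymptotic formula for $\mathbb P(\max_{a\le s\le Ra}\|B_s\|/\sqrt s\ge z)$, where $B$ is an $r$-dimensional Brownian motion (DeLong, 1981). Optional stopping alone corresponds to $r=\mu=1$. The choice of sources therefore adds nothing at high thresholds if and only if $r=1$.

The extremal policy treats a chance fluctuation in the data as a shift of $\theta$. It then moves to an allocation for which that shift is the least favorable direction, so that the fluctuation loads entirely on the target. Two reallocations suffice to approach (2).

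In units of the standard error, the normal mixture boundary used by Gupta et al. (2024) is
$$b_t^2=(1+1/v_t)\log\{(1+v_t)/\alpha^2\},\qquad v_t=\lambda^2t^2/\tau_t,$$
where $\lambda$ is a tuning parameter. Over unrestricted policies, its error can exceed $\alpha$ by an unbounded factor.

**Corollary 1.** *Suppose that (i) Assumption 1 holds and (ii) $\alpha\to0$ and $\lambda\log(1/\alpha)\to0$. Then, eventually,*
$$\sup_{\text{policies}}\mathbb P(\exists t:|Z_t|\ge b_t)\ge C^{-1}\alpha\,\{\log(1/\alpha)\}^{(r-1)/2}.$$

*Proof.* Take $a=\lambda^{-2}\log(1/\alpha)$ and $R=2$. The policy of Appendix B.2 crosses at a time with $t\asymp\tau_t\asymp a$, so $v_t\asymp\log(1/\alpha)$. At that time $b_t^2\le z^2:=2\log(1/\alpha)+\log\log(1/\alpha)+C$. Apply the lower bound for that policy with this $z$. ∎

### 4.2 An Integral Test

We next determine which boundaries are eventually safe. The proof is in Appendix C.

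**Theorem 2.** *Suppose that Assumption 1 holds. For a positive nondecreasing function $\phi$, let*
$$\mathcal I(\phi)=\int_1^\infty\phi(\tau)^r\,e^{-\phi(\tau)^2/2}\,\frac{d\tau}\tau .$$

*(a) If $\mathcal I(\phi)<\infty$, then under every policy, almost surely, $|Z_t|<\phi(\tau_t)$ whenever $\tau_t$ is sufficiently large.*

*(b) There is one balanced policy such that, for every $\phi$ with $\mathcal I(\phi)=\infty$, almost surely $|Z_t|\ge\phi(\tau_t)$ infinitely often.*

This is the Kolmogorov test for an $r$-dimensional Bessel process (Itô and McKean, 1965). Taking $\phi^2=2\log\log\tau+b\log\log\log\tau$, for constants $b$, gives the following.

**Corollary 2.** *Suppose that Assumption 1 holds. Under every policy with $\tau_t\to\infty$, almost surely,*
$$\limsup_{t\to\infty}\frac{Z_t^2-2\log\log\tau_t}{\log\log\log\tau_t}\le r+2,$$
*and some policy attains equality. In particular, $\limsup_t|Z_t|/\sqrt{2\log\log\tau_t}\le1$.*

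No relation among the counts is required. One source may be queried exponentially more often than another, and their roles may reverse infinitely often.

## 5 Confidence Sequences for Every Policy

We now give an explicit boundary that depends on the problem only through $D$ and $M$. Let $N=1$ if $M=D$, and $N=(2M)^{D-1}$ otherwise. Define
$$F(z)=2N\big(7+5z/\sqrt D\big)^De^{-z^2/2}.$$
For $j\ge0$, let $q_j=1/\log_2(j+2)-1/\log_2(j+3)$. These weights sum to one. Given $\alpha\in(0,1)$, let $z_j$ be the largest solution of $F(z)=\alpha q_j$. For $\tau\ge\tau_0>0$, set $\phi_\alpha(\tau)=z_{\lfloor\log(\tau/\tau_0)\rfloor}$. The proof of the next result is in Appendix A.

**Theorem 3.** *Suppose that (i) Assumption 1 holds and (ii) $\mathbb E_k e^{h^\top s_k}\le e^{\|h\|_{I_k}^2/2}$ for all $h$ and $k$. Then, for every policy and all $a,z>0$,*
$$\mathbb P\big(\exists t:\ \tau_t\in[a,4a],\ |Z_t|\ge z\big)\le F(z). \tag{3}$$
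*Consequently,*
$$\mathbb P\big(|Z_t|<\phi_\alpha(\tau_t)\text{ for all }t\text{ with }\tau_t\ge\tau_0\big)\ge1-\alpha.$$
*Without (ii), (3) holds with an extra factor $\exp(Cz^3/\sqrt a)$ for $1\le z\le\sqrt a/C$.*

Writing $x=\log\{1/(\alpha q_j)\}$, we have
$$z_j^2=2x+O\big(D\log(2M)+D\log(1+x/D)\big)$$
with a universal constant. Hence $\phi_\alpha(\tau)\sim\sqrt{2\log\log\tau}$. By the ordinary law of the iterated logarithm, this cannot be improved even for a fixed allocation.

Under (ii), the proof uses $I_k$ only as a conditional variance proxy. It therefore also covers least squares in a linear bandit with $M$ arms and conditionally 1-sub-Gaussian noise.

**Remark 1.** A term of order $D\log(M/D)$ is necessary, by a variant of the examples of Lai and Wei (1982) and Lattimore (2023). In Example 4 with Gaussian noise, begin with $q$ observations at dose zero. In round $l=0,\dots,B-1$, add $3\cdot4^lq$ observations at dose $\bar x-2^{-l}\operatorname{sign}(\bar e)$, where $\bar e$ is the current mean noise. Each round adds $3q/4$ to $\tau$ and, in expectation, $\frac34\sqrt{2q/\pi}$ to $\sum_i(x_i-\bar x)e_i$. Fewer than $2^{B+1}$ doses can occur.

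Now let the target be the sum of the slopes of $D/2$ such regressions. Then $M\le D2^B$, the final information is deterministic, and $\mathbb EZ=\sqrt{3DB/(4\pi)}$. The initial query to each source is negligible as $q\to\infty$.

## 6 Nonlinear Moments and Estimated Nuisances

We use the two-step estimator of Gupta et al. (2024). Let $\bar\psi_k(\theta)$ be the average of $\psi_k(O_i;\theta,\widehat\eta_{i-1})$ over the queries to source $k$, where $\widehat\eta_{i-1}$ uses only earlier data. The first step minimizes $\sum_kn_{t,k}^2\|\bar\psi_k(\theta)\|^2$ over $\Theta$. Let $\widehat\Omega_k$ be the average of $\psi_k\psi_k^\top$ at that minimizer. The second step obtains $\widehat\theta_t$ by minimizing $\sum_kn_{t,k}\|\bar\psi_k(\theta)\|^2_{\widehat\Omega_k^{-1}}$.

Let $\widehat\tau_t$ be the plug-in information, computed from $\partial_\theta\bar\psi_k(\widehat\theta_t)$, $\widehat\Omega_k$ and $\nabla f(\widehat\theta_t)$, and set to zero when undefined. Put $\widehat\beta_t=f(\widehat\theta_t)$ and $\widehat Z_t=\sqrt{\widehat\tau_t}(\widehat\beta_t-\beta^*)$.

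**Assumption 2.**

(a) $\Theta$ is compact and convex, and $f$ is twice continuously differentiable. The point $\theta^*$ is interior and is the only common zero of the functions $\mathbb E_k\psi_k(\theta,\eta^*)$.

(b) The $\psi_k$ and their first two $\theta$-derivatives are uniformly bounded.

(c) For $g\in\{\psi_k,\partial_\theta\psi_k\}$ and all $\theta,\eta$, we have $\mathbb E_k\|g(\theta,\eta)-g(\theta,\eta^*)\|^2\le C\|\eta-\eta^*\|^2$.

(d) $\|\mathbb E_k\psi_k(\theta^*,\eta)\|\le C\|\eta-\eta^*\|^2$.

Part (d) is Neyman orthogonality with a second-order remainder (Chernozhukov et al., 2018).

**Definition 2.** A policy is *admissible* if, for some $\gamma\in(0,1/4)$, almost surely $\min_kn_{t,k}\ge t^{1/2+\gamma}$ eventually and $\|\widehat\eta_t-\eta^*\|=O(t^{-1/4-\gamma})$.

The exploration requirement reserves a vanishing share of the budget. The sampling shares may oscillate or tend to zero. The proofs for this section are in Appendix D.

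**Proposition 1.** *Suppose that (i) Assumptions 1 and 2 hold and (ii) the policy is admissible. Then, for some $\epsilon>0$, almost surely $\widehat Z_t-Z_t=O(t^{-\epsilon})$ and $\widehat\tau_t/\tau_t-1=O(t^{-\epsilon})$.*

**Theorem 4.** *Suppose that Assumptions 1 and 2 hold.*

*(a) Under every admissible policy, Theorem 2(a) holds for $(\widehat Z_t,\widehat\tau_t)$, and*
$$\liminf_{\tau_0\to\infty}\ \mathbb P\Big(|\widehat\beta_t-\beta^*|\le\phi_\alpha(\widehat\tau_t)/\sqrt{\widehat\tau_t}\ \text{ for all $t$ with }\widehat\tau_t\ge\tau_0\Big)\ge1-\alpha .$$

*(b) Suppose also that the nuisance estimator makes every balanced policy admissible. Then Theorem 2(b) holds for $(\widehat Z_t,\widehat\tau_t)$. Moreover, as $z\to\infty$,*
$$\sup_{\text{admissible}}\ \limsup_{a\to\infty}\ \mathbb P\big(\exists t:\widehat\tau_t\in[a,Ra],\ |\widehat Z_t|\ge z\big)\sim\mu\log R\,\frac{z^re^{-z^2/2}}{2^{r/2}\Gamma(r/2)}.$$

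## 7 Conclusion

We have determined the cost of unrestricted source selection for Wald inference in OMS. A policy can give a scalar test $r$ degrees of freedom and multiplicity $\mu$, and it can do no more. The first-order width of a time-uniform interval is unaffected.

These results have limitations. Formula (2) is a high-threshold limit, the constants in Theorem 3 are conservative, and we have not assessed either numerically. The lower bounds concern Wald intervals and use policies tuned to the true distribution. The semiparametric guarantees are pointwise, and they require bounded moments and faster nuisance rates than Gupta et al. (2024) assume. Finding the exact worst-case error at a fixed threshold remains an open control problem.

## References

Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.

Ben-Tal, A. and Teboulle, M. (1990). A geometric property of the least squares solution of linear equations. *Linear Algebra Appl.*

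Bochnak, J., Coste, M., and Roy, M.-F. (1998). *Real Algebraic Geometry*. Springer.

Chernozhukov, V., et al. (2018). Double/debiased machine learning for treatment and structural parameters. *Econom. J.*

Dalal, A., Blöbaum, P., Kasiviswanathan, S., and Ramdas, A. (2024). Anytime-valid inference for double/debiased machine learning of causal parameters. Preprint.

DeLong, D. (1981). Crossing probabilities for a square root boundary by a Bessel process. *Comm. Statist. Theory Methods*.

Deshpande, Y., Mackey, L., Syrgkanis, V., and Taddy, M. (2018). Accurate inference for adaptive linear models. *ICML*.

Graf, A. and Bauer, P. (2011). Maximum inflation of the type 1 error rate when sample size and allocation rate are adapted in a pre-planned interim look. *Stat. Med.*

Gupta, S., Lipton, Z., and Childers, D. (2021). Efficient online estimation of causal effects by deciding what to observe. *NeurIPS*.

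Gupta, S., Lipton, Z., and Childers, D. (2024). Online data collection for efficient semiparametric inference. arXiv:2411.03195.

Hadad, V., Hirshberg, D., Zhan, R., Wager, S., and Athey, S. (2021). Confidence intervals for policy evaluation in adaptive experiments. *PNAS*.

Hanke, M. and Neumann, M. (1993). The geometry of the set of scaled projections. *Linear Algebra Appl.*

Hotelling, H. (1939). Tubes and spheres in $n$-spaces, and a class of statistical problems. *Amer. J. Math.*

Itô, K. and McKean, H. (1965). *Diffusion Processes and Their Sample Paths*. Springer.

Kaufmann, E. and Koolen, W. (2021). Mixture martingales revisited with applications to sequential tests and confidence intervals. *JMLR*.

Khamaru, K., Deshpande, Y., Lattimore, T., Mackey, L., and Wainwright, M. (2021). Near-optimal inference in adaptive linear regression. Preprint.

Lai, T. L. and Siegmund, D. (1977). A nonlinear renewal theory with applications to sequential analysis I. *Ann. Statist.*

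Lai, T. L. and Wei, C. Z. (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Ann. Statist.*

Lalley, S. (1983). Repeated likelihood ratio tests for curved exponential families. *Z. Wahrsch. Verw. Gebiete*.

Lattimore, T. (2023). A lower bound for linear and kernel regression with adaptive covariates. *COLT*.

Proschan, M. and Hunsberger, S. (1995). Designed extension of studies based on conditional power. *Biometrics*.

Robbins, H. (1970). Statistical methods related to the law of the iterated logarithm. *Ann. Math. Statist.*

Robbins, H. and Siegmund, D. (1974). Sequential tests involving two populations. *JASA*.

Vovk, V. and Wang, R. (2026). Confidence intervals for causal effects in sequential decision making. arXiv:2605.25687.

Waudby-Smith, I., Arbour, D., Sinha, R., Kennedy, E., and Ramdas, A. (2024). Time-uniform central limit theory and asymptotic confidence sequences. *Ann. Statist.*

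Whitehouse, J., Wu, Z. S., and Ramdas, A. (2023). Time-uniform self-normalized concentration for vector-valued processes. Preprint.

Yomdin, Y. and Comte, G. (2004). *Tame Geometry with Application in Smooth Analysis*. Springer.

## A Proofs for Confidence Sequences (Section 5)

Define
$$\ell_t(h)=h^\top S_t-\tfrac12\|h\|^2_{I(n_t)},\qquad \Lambda_k(h)=\log\mathbb E_ke^{h^\top s_k}.$$
Since $s_k$ lies in the range of $I_k$, Assumption 1 gives $\Lambda_k(h)=\frac12\|h\|_{I_k}^2(1+O(\|h\|))$ near zero. Applying this at $h/(1+C\delta)$ shows that, under every policy and for small $\delta$,
$$\exp\{\ell_t(h)/(1+C\delta)\}\text{ is a supermartingale starting at }1\text{ whenever }\|h\|\le\delta. \tag{4}$$
Under condition (ii) of Theorem 3, this holds for all $h$ with $C=0$. We use Ville's inequality: a nonnegative supermartingale starting at $w$ ever reaches $x$ with probability at most $w/x$.

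The first lemma reduces every design to finitely many copies of the geometry of Example 2.

**Lemma 1.** *There are at most $N$ invertible $D\times D$ matrices $V$ with the following property. For every $n\in(0,\infty)^K$, there are one such $V$ and a probability vector $p$ with $u(n)=Vp$ and*
$$\|Vx\|_{I(n)}^2\le\tau(n)\sum_{i:\,p_i>0}\frac{x_i^2}{p_i}\quad\text{for all $x$ supported on }\{i:p_i>0\}.$$

*Proof.* Let $a_1^\top,\dots,a_M^\top$ be the rows of the matrices $\Omega_k^{-1/2}G_k$. They span $\mathbb R^D$. Then $I(n)=\sum_jn_{(j)}a_ja_j^\top$, where $n_{(j)}$ is the count of the source that owns row $j$.

The signs of the forms $a_j^\top v$ partition the affine plane $\{v:c^\top v=1\}$ into relatively open polyhedral faces. Fix a point in each face. For each chain of incident faces of dimensions $0,1,\dots,D-1$, let $V$ have the fixed points $v_1,\dots,v_D$ as columns. These points are affinely independent, so $V$ is invertible.

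To count chains, note that each affine hull is obtained from the next larger one by imposing one of $M$ equations. Given the hulls, each face is one of two faces adjoining the preceding one. There are therefore at most $(2M)^{D-1}$ chains.

Let $u=u(n)$, and let $\mathcal F$ be the closure of its face. For $v\in\mathcal F$, we have $(a_j^\top u)(a_j^\top v)\ge0$, and $a_j^\top v=0$ whenever $a_j^\top u=0$. By (1),
$$\sum_jn_{(j)}|a_j^\top u|\,|a_j^\top v|=v^\top I(n)u=\tau(n). \tag{5}$$
Thus $\mathcal F$ is bounded. By barycentric subdivision, $u$ is a convex combination of the fixed points along a chain ending at its face. Extend that chain to full length. This gives $u=Vp$, with $v_i\in\mathcal F$ whenever $p_i>0$.

Since the signs agree, $\sum_ip_i|a_j^\top v_i|=|a_j^\top u|$. By Cauchy–Schwarz,
$$(a_j^\top Vx)^2\le|a_j^\top u|\sum_{i:\,p_i>0}\frac{x_i^2}{p_i}|a_j^\top v_i| .$$
Multiply by $n_{(j)}$, sum over $j$, and apply (5) to each $v_i$.

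If $M=D$, let $(b_j)$ be the basis dual to $(a_j)$. By (1), $n_{(j)}a_j^\top u=\tau c^\top b_j$. Hence $\mathcal F$ is always the simplex with vertices $b_j/(c^\top b_j)$, for $c^\top b_j\ne0$. Completing these vertices to a basis gives a single $V$ that works for all $n$. ∎

The second lemma replaces a data-dependent direction by a grid point. The rounding is unbiased, so it needs no bound on the noise in other directions.

**Lemma 2.** *Suppose that $\tau_t\in[a,Ra]$ and $Z_t\ge z>0$. Write $u(n_t)=Vp$ as in Lemma 1, and put*
$$y=z(Ra/\tau_t)^{1/4}\sqrt p,\qquad\Delta=1/(z\sqrt{Ra}).$$
*Then some $m\in\mathbb Z_{\ge0}^D$ with $\|m-y\|_\infty<1$ satisfies $\ell_t(\Delta Vm^2)\ge(z^2-D)/2$.*

*Proof.* We have $\Delta Vy^2=zu(n_t)/\sqrt{\tau_t}$, so $\ell_t(\Delta Vy^2)=zZ_t-z^2/2\ge z^2/2$. Choose $m_i\in\{\lfloor y_i\rfloor,\lceil y_i\rceil\}$ at random with $\mathbb Em_i^2=y_i^2$. The identity
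$$(x-A^2)(B^2-x)=x(B-A)^2-(x-AB)^2$$
gives $\operatorname{Var}(m_i^2)\le y_i^2$. Taking expectations over the rounding only, Lemma 1 yields
$$\mathbb E\,\ell_t(\Delta Vm^2)\ge\frac{z^2}2-\frac{\tau_t\Delta^2}2\sum_{i:\,p_i>0}\frac{y_i^2}{p_i}\ge\frac{z^2}2-\frac D2\sqrt{\frac{\tau_t}{Ra}}\ge\frac{z^2-D}2 .$$
Some realization does at least as well. ∎

*Proof of Theorem 3.* Take $R=4$ in Lemma 2, so that $\|y\|\le\sqrt2z$. The cubes $m+[0,1)^D$ are disjoint and lie in the positive orthant of a ball of radius $\sqrt2z+2\sqrt D$. The unit ball has volume at most $(2\pi e/D)^{D/2}$. Hence the number of possible $m$ is at most
$$(\pi e/2)^{D/2}\big(2+\sqrt2z/\sqrt D\big)^D.$$
By Ville's inequality, each pair $(V,m)$ ever reaches the level in Lemma 2 with probability at most $e^{(D-z^2)/2}$. Since $e\sqrt{\pi/2}<3.5$, a union bound over $V$, $m$ and the sign of $Z_t$ proves (3). Summing over the windows $[e^j\tau_0,e^{j+1}\tau_0]$ gives the confidence sequence.

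For $z\ge1$, all the grid points have norm $O(z/\sqrt a)$. The last assertion therefore follows from (4). ∎

## B Proof of the Crossing Probability (Theorem 1)

We use the following standard facts (Bochnak et al., 1998). A semialgebraic set has a finite stratification into smooth manifolds on which a given semialgebraic function is smooth. Its frontier has smaller dimension. Semialgebraic maps do not increase dimension, and a semialgebraic family of nonempty sets has a semialgebraic selection.

We also use a covering bound (Yomdin and Comte, 2004, Chapter 5). For a semialgebraic set of dimension $d$, there is a constant $C$ such that its part in any ball of radius $b\ge\epsilon$ can be covered by $C(b/\epsilon)^d$ balls of radius $\epsilon$.

By Lemma 1, $\mathcal U$ is bounded. It is the image of an open set under a rational map, so its Zariski closure is irreducible. Each form $a_j^\top u$ therefore vanishes either on all of $\mathcal U$ or on a subset of smaller dimension. Also,
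$$n_{(j)}(a_j^\top u(n))^2\le\tau(n), \tag{6}$$
so $\rho$ is finite away from these smaller subsets.

We can thus choose a compact semialgebraic set $\mathcal E\supseteq\overline{\mathcal U}\setminus\mathcal U$ of dimension at most $r-2$, empty if $r=1$, with the following properties. The set $\mathcal U\setminus\mathcal E$ is a smooth embedded manifold. On it, $\rho$ is positive and continuous, and no form $a_j^\top u$ vanishes unless it vanishes on all of $\mathcal U$.

Let $\mathcal U_\delta$ be the compact set of points of $\mathcal U$ at distance at least $\delta$ from $\mathcal E$. By (6), the quadratic form $I(n)/\tau(n)$ is bounded on $\operatorname{span}\mathcal U$, uniformly over all $n$ with $u(n)\in\mathcal U_\delta$.

### B.1 Upper bound

We bound crossings with $Z_t\ge z$. The other sign is identical. All estimates are uniform over policies.

**The order of the probability.** In Lemma 2, $y/z$ belongs to
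$$\mathcal Y_V=\big\{s\sqrt{|V^{-1}u|}:\ 1\le s\le R^{1/4},\ u\in\mathcal U\big\}.$$
This set is bounded and semialgebraic, with dimension at most $r$. By the covering bound, only $O(z^r)$ pairs $(V,m)$ can occur. Since $z^3/\sqrt a\to0$, (4) and Ville's inequality give
$$\mathbb P(\exists t:\tau_t\in[a,Ra],\ Z_t\ge z)\le Cz^re^{-z^2/2}. \tag{7}$$

**Crossings near $\mathcal E$.** Suppose that $u(n_t)\notin\mathcal U_\delta$. Then $y/z$ is within $C\sqrt\delta$ of the set obtained by replacing $\mathcal U$ with $\mathcal E$ in $\mathcal Y_V$. That set has dimension at most $r-1$, so its neighborhood is covered by $C\delta^{-(r-1)/2}$ balls of radius $C\sqrt\delta$. For large $z$, the part of $\mathcal Y_V$ in each ball is covered by $C(z\sqrt\delta)^r$ balls of radius $1/z$. These crossings therefore have probability at most $C\sqrt\delta\,z^re^{-z^2/2}$, with $C$ independent of $\delta$.

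**Crossings in $\mathcal U_\delta$.** Let $\Pi$ be the measure $\rho(u)\,d\sigma\,du$ on $[-\frac12\log R-\delta,\delta]\times\mathcal U_{\delta/2}$. Let $\zeta$ be uniform on the ball of radius $z^{-3/2}$ in $\operatorname{span}\mathcal U$. By (4), for some $\epsilon=O(z/\sqrt a)$,
$$W_t=\int\mathbb E_\zeta\exp\Big\{\frac1{1+\epsilon}\,\ell_t\Big(\frac z{\sqrt a}(e^\sigma u+\zeta)\Big)\Big\}\,d\Pi$$
is a supermartingale.

Suppose that a crossing occurs with $u_0=u(n_t)\in\mathcal U_\delta$. Put $e^{\sigma_0}=\sqrt{a/\tau_t}$ and $h_0=zu_0/\sqrt{\tau_t}$, so that $\ell_t(h_0)\ge z^2/2$. Use local coordinates $x=(x_1,x_2)$, with $x_1=\sigma-\sigma_0$ and $x_2=E_{u_0}^\top(u-u_0)$. For $\|x\|\le z^{-1}\log z$, the density of $\Pi$ is $(1+o(1))\rho(u_0)$, and
$$e^\sigma u=e^{\sigma_0}(u_0+x_1u_0+E_{u_0}x_2)+O(z^{-2}\log^2z),$$
uniformly over $u_0\in\mathcal U_\delta$.

The remainder lies in $\operatorname{span}\mathcal U$ and is $o(z^{-3/2})$. Absorb it into $\zeta$ by translation, and restrict the translated variable to a centered ball whose radius is smaller by a factor $1-o(1)$. The region of integration is now symmetric about $h_0$. Pair the points $h_0\pm d$. Their values of $\ell_t$ average to $\ell_t(h_0)-\frac12\|d\|^2_{I(n_t)}$, so convexity of the exponential removes the linear term.

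By (1), $u_0^\top I(n_t)E_{u_0}=\tau_tc^\top E_{u_0}=0$. The contribution of $\zeta$ to the quadratic term is $o(1)$, and $\epsilon z^2=o(1)$. Hence
$$W_t\ge(1-o(1))\,e^{z^2/2}\rho(u_0)\int_{\|x\|\le z^{-1}\log z}e^{-z^2(x_1^2+x_2^\top H(n_t)x_2)/2}\,dx .$$
Add a nonnegative multiple of the identity to $H(n_t)$ to make its determinant $\rho(u_0)^2$. This can only decrease the integral, and the new eigenvalues are uniformly bounded above and below. Therefore
$$W_t\ge(1-o(1))(2\pi)^{r/2}z^{-r}e^{z^2/2}.$$
Ville's inequality bounds the probability of these crossings by
$$(1+o(1))\big(\tfrac12\log R+2\delta\big)\Big(\int\rho\,du\Big)(2\pi)^{-r/2}z^re^{-z^2/2}.$$
Adding both signs and letting $\delta\to0$ gives the upper bound in (2).

### B.2 Lower bound

Fix $\delta\in(0,1)$. On $\mathcal U\setminus\mathcal E$, choose semialgebraic allocations $\nu(u)\in(0,\infty)^K$ such that
$$u(\nu(u))=u,\qquad\tau(\nu(u))=1,\qquad\sqrt{\det H(\nu(u))}\ge(1-\delta)\rho(u).$$
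The map $\nu$ is continuous off a closed set of smaller dimension. Let $\mathcal K$ be a compact subset of the remaining manifold with nonempty relative interior. Define
$$\mathcal W=\{\pm e^\sigma u:\ u\in\mathcal K,\ -\tfrac12\log R\le\sigma\le0\},$$
with measure $dw=d\sigma\,du$ on each of its two halves.

**Tilted laws.** For $w\in\mathcal W$, put $h=zw/\sqrt a$. Let $Q_w$ be the law under which source $k$ has density $\exp\{h^\top s_k-\Lambda_k(h)\}$ relative to $P_k$. Let $L_t=\int(dQ_w/d\mathbb P)_t\,dw$. Uniformly for $t=O(a)$, the log likelihood ratio is $\ell_t(h)+o(1)$. Under $Q_w$,
$$S_t=I(n_t)h+\xi_t+O(t\|h\|^2), \tag{8}$$
where $\xi_t$ is a martingale whose increments have bounded conditional second moments.

Define $J_t=I(n_t)/a$ and $\widehat w_t=(\sqrt a/z)I(n_t)^{-1}S_t$. By (8) and Doob's inequality, uniformly while all counts are of order $a$,
$$z(\widehat w_t-w)=J_t^{-1}\xi_t/\sqrt a+o(1)=O_p(1),\qquad Z_t=z\sqrt{\tau_t/a}\;c^\top\widehat w_t. \tag{9}$$

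**Runs.** Put $\kappa=\frac14\min_{u\in\mathcal K,k}\nu_k(u)$. A *run at scale $a$* makes $O(a)$ queries and begins by raising every count to $\lceil\kappa a\rceil$. In its final phase, it chooses $\tilde u\in\mathcal K$ and $\tau_-<\tau_+$ from the data. It raises the counts to $\lceil\tau_-\nu(\tilde u)\rceil$, and then keeps them within one of the ray $\tau\nu(\tilde u)$ as $\tau$ increases to $\tau_+$.

Let $T$ be the first time on this ray at which $|Z_t|\ge z$. Set $T=\infty$ if there is none, or if the run must be abandoned because a count would have to decrease.

**Lemma 3.** *Let $w=\pm e^\sigma u$ be an interior point of $\mathcal W$. Suppose that, under $Q_w$, (i) $\tilde u=u+O_p(1/z)$; and (ii) for some fixed $\epsilon>0$, with probability tending to one, the run is not abandoned and $[\tau_-,\tau_+]$ contains $(1\pm\epsilon)ae^{-2\sigma}$. Then $Q_w(T<\infty)\to1$, $\tau_T/a\to e^{-2\sigma}$ in probability, and*
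$$L_T=(1+o_p(1))\,\frac{(2\pi)^{r/2}e^{z^2/2}}{z^r\sqrt{\det H(\nu(u))}}\,\exp\big(\tfrac12\|Pg\|_J^2\big).$$
*Here $J=e^{-2\sigma}I(\nu(u))$, $P$ is the $J$-orthogonal projection onto the tangent space of $\mathcal U$ at $u$, and*
$$g=z\{\widehat w_T-(c^\top\widehat w_T)\tilde u\}=O_p(1).$$

*Proof.* By (9), $|Z_t|=ze^\sigma\sqrt{\tau_t/a}+O_p(1)$. With probability tending to one, it is below $z$ at the start of the ray and above $z$ at the end. This gives the first two claims and $J_T\to J$.

The largest score in the run is $O_p(\log a)$. One query changes $u(n)/\sqrt{\tau(n)}$ by $O(a^{-3/2})$, and $\|S_t\|=O_p(z\sqrt a)$. The overshoot is therefore $O_p(a^{-1/2}\log a)=o_p(1/z)$, so $Z_T^2=z^2+o_p(1)$.

By (1), the $J_T$-projection of $\widehat w_T$ onto the line through $u(n_T)$ is $(c^\top\widehat w_T)u(n_T)$. Also $u(n_T)=\tilde u+O(1/a)$. Completing the square gives, uniformly in $w'$,
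$$\ell_T(zw'/\sqrt a)=\tfrac12z^2+\tfrac12\|g\|_J^2-\tfrac12\|z(w'-\widehat w_T)\|_{J_T}^2+o_p(1).$$

It remains to integrate the exponential of the third term. Points outside a fixed neighborhood of $w$ contribute $O_p(e^{-z^2/C})$. Inside it, use the coordinates of Section B.1, rescaled by $z$. The metric at $w$ is $\operatorname{diag}(1,H(\nu(u)))$, and $b=z(\widehat w_T-w)$ is tight. For bounded $b$, the integrand has a Gaussian envelope, so dominated convergence gives
$$(1+o_p(1))(2\pi)^{r/2}z^{-r}\det H(\nu(u))^{-1/2}\exp(-\tfrac12\|b^\perp\|_J^2),$$
where $\perp$ denotes the component that is $J$-normal to $\mathcal W$ at $w$.

The point $(c^\top\widehat w_T)\tilde u$ lies on the cone over $\mathcal K$, within $O_p(1/z)$ of $w$. Hence $b^\perp=g^\perp+o_p(1)$. Finally, $c^\top g=0$, so $g$ is $J$-orthogonal to $u$. It follows that $\|g\|_J^2-\|g^\perp\|_J^2=\|Pg\|_J^2$. ∎

**The policy.** Fix $\varepsilon\in(0,1/2)$, and use the following run.

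1. Raise every count to $\lceil\kappa a\rceil$. Let $\pm e^{\sigma_1}u_1$ be a nearest point of $\mathcal W$ to $\widehat w_t$.
2. Raise the counts to $\lceil(1-\varepsilon)ae^{-2\sigma_1}\nu(u_1)\rceil$. At the resulting time $t_2$, let $w_2=\pm e^{\sigma_2}\tilde u$ be a nearest point of $\mathcal W$ to $\widehat w_{t_2}$ in the norm $J_{t_2}$.
3. Follow the ray for $\tilde u$, with $\tau_\pm=(1\pm\varepsilon/2)ae^{-2\sigma_1}$.

For each interior $w$, (9) and continuity of $\nu$ give the conditions of Lemma 3, and $J_{t_2}\to(1-\varepsilon)J$. The first-order condition defining $w_2$ gives $Pz(\widehat w_{t_2}-w_2)=o_p(1)$. The vector $z\{w_2-(c^\top\widehat w_T)\tilde u\}$ is an $O_p(1)$ multiple of $\tilde u$, and $P\tilde u\to Pu=0$. Therefore
$$Pg=Pz(\widehat w_T-\widehat w_{t_2})+o_p(1)=\frac{PJ^{-1}}{\sqrt a}\Big(\xi_T-\frac{\xi_{t_2}}{1-\varepsilon}\Big)+o_p(1).$$
With probability tending to one, $T-t_2\le C\varepsilon a$. On that event, Doob's inequality bounds the leading term by a variable with second moment at most $C\varepsilon$. Hence
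$$\liminf\mathbb E_{Q_w}\big[e^{-\|Pg\|_J^2/2};\,T<\infty\big]\ge1-C\varepsilon,$$
where $C$ may depend on $\mathcal K$ and $\nu$ but not on $w$ or $\varepsilon$.

Let $A=\{T<\infty,\ \tau_T\in[a,Ra]\}$. Changing measure at $T$ gives $\mathbb P(A)=\int\mathbb E_{Q_w}[L_T^{-1};A]\,dw$. By Lemma 3 and Fatou's lemma,
$$\liminf\frac{\mathbb P(A)}{z^re^{-z^2/2}}\ge(1-C\varepsilon)(1-\delta)\frac{\log R}{(2\pi)^{r/2}}\int_{\operatorname{int}\mathcal K}\rho\,du .$$
Let $\varepsilon\to0$, let $\mathcal K$ exhaust the manifold, and let $\delta\to0$. This proves the lower bound in (2). Comparison with (7) gives $\mu<\infty$, and positivity of $\rho$ gives $\mu>0$. ∎

## C Proof of the Integral Test (Theorem 2)

**Convergence.** A finite integral forces $\phi\to\infty$. For large $\tau$, replace $\phi$ by $\min\{\phi,2\sqrt{\log\log\tau}\}$, which keeps the integral finite. Apply (7), for both signs, to the windows $[2^j,2^{j+1}]$ with $z=\phi(2^j)$. The function $z^re^{-z^2/2}$ is eventually decreasing, so the bounds are summable. The Borel–Cantelli lemma proves (a).

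**The policy.** Use the construction of Section B.2 with $R=2$ and any fixed $\mathcal K$. Perform successive runs at scales $a_j=B^j$. Choose $B\ge300$ so large that each run ends with all counts below the starting level of the next.

In run $j$, first raise the counts to $\lceil\kappa a_j\rceil$. Let $\tilde u$ be a nearest point of $\mathcal K$ to $I(n_t)^{-1}S_t/(c^\top I(n_t)^{-1}S_t)$, chosen arbitrarily if the denominator vanishes. Follow its ray from $\tau_-=a_j$ to $\tau_+=2a_j$. This policy is balanced and does not depend on $\phi$. For large $j$, we have $\tau_t\le3a_j$ throughout run $j$.

**Divergence.** In this proof, put
$$z_j=\max\{\phi(3a_j),\sqrt{\log j}\},\qquad p_j=z_j^re^{-z_j^2/2}.$$
The sequence $p_j$ is eventually nonincreasing. If $z_j=\sqrt{\log j}$ infinitely often, then $jp_j\not\to0$, so $\sum p_j=\infty$. Otherwise the same conclusion follows from $\mathcal I(\phi)=\infty$. The terms with $z_j>2\sqrt{\log j}$ are summable, so the sum still diverges over $\mathcal J=\{j:z_j\le2\sqrt{\log j}\}$.

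Let $A_j$ be the event that $|Z_t|\ge z_j$ on the ray of run $j$. Suppose, for a contradiction, that $\mathbb P(\bigcap_{j\ge j_0}A_j^c)=v>0$ for some $j_0$. Put $F_j=\bigcap_{j_0\le i<j}A_i^c$. Let $j\to\infty$ in $\mathcal J$, and let $\bar Q_j$ be the normalized mixture of the laws $Q_w$ at scale $a_j$ and threshold $z_j$.

We first show that $\bar Q_j(F_j)\ge v-o(1)$. For the data through run $j-\lceil z_j\rceil$, the Kullback–Leibler divergence of $Q_w$ from $\mathbb P$ is $O(z_j^2B^{-z_j})=o(1)$, uniformly in $w$. By Pinsker's inequality, these runs are indistinguishable under the two laws in the limit.

Consider any remaining run $i<j$. By (8), the drift of $Z_t$ on its ray is at most $z_j\sqrt{3/B}+o(1)\le z_j/10+o(1)$, whereas $z_i\ge z_j/3$. Doob's inequality gives $Q_w(A_i)=O(z_j^{-2})$. There are at most $\lceil z_j\rceil$ such runs, which proves the claim.

By (9), run $j$ satisfies Lemma 3 for each interior $w$. We may take $\mathcal K$ to have a boundary of measure zero, and integrate over $w$. This gives a constant $C$ such that, eventually,
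$$\bar Q_j\big(A_j\cap\{L_T\le C/p_j\}\big)\ge1-v/3 .$$
Intersect this event with $F_j$ and change measure at $T$. We obtain $\mathbb P(F_j\cap A_j)\ge p_j/C'$ for all large $j\in\mathcal J$. The events $F_j\cap A_j$ are disjoint, which contradicts $\sum_{\mathcal J}p_j=\infty$. Thus $A_j$ occurs infinitely often almost surely, proving (b). ∎

## D Proofs for Estimated Nuisances (Section 6)

*Proof of Proposition 1.* All statements hold almost surely. Write $n_k=n_{t,k}$, $m=\min_kn_k$ and $I=I(n_t)$. Let $\delta_t$ denote any term that is $O(t^{-\epsilon})$ for some fixed $\epsilon>0$.

**Source averages.** The $i$th query to a source occurs at time at least $i$, so its nuisance error is $O(i^{-1/4-\gamma})$. By Azuma's inequality and Borel–Cantelli, an average of $n$ bounded martingale differences is $O(n^{-1/2}\log n)$. At each fixed $\theta$, Assumption 2(b,c) therefore puts the averages of $\psi_k$, $\partial_\theta\psi_k$ and $\psi_k\psi_k^\top$ within $O(n_k^{-1/4-\gamma})$ of their population values at $\eta^*$. These averages are uniformly Lipschitz in $\theta$, so they also converge uniformly.

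At the $i$th query, the difference $\psi_k(\theta^*,\widehat\eta)-\psi_k(\theta^*,\eta^*)$ has conditional mean and variance $O(i^{-1/2-2\gamma})$, by Assumption 2(c,d). The means sum to $O(n_k^{1/2-2\gamma})$. The centered sum is $o(n_k^{1/4})$, by martingale convergence and Kronecker's lemma. Writing $\bar\psi_k^*$ for the average at $(\theta^*,\eta^*)$, we get
$$\sqrt{n_k}\,\bar\psi_k(\theta^*)=\sqrt{n_k}\,\bar\psi_k^*+\delta_t=O(\log t). \tag{10}$$

**Preliminary rates.** Comparing the first-step objective with its value at $\theta^*$ shows that each $\bar\psi_k$ is $O(t^{1/2}m^{-1}\log t)=\delta_t$ at the minimizer. Identification and uniform convergence give consistency. The stacked matrix $(G_k)_k$ has full column rank, so the first-step error is also $\delta_t$. Thus $\widehat\Omega_k=\Omega_k+\delta_t$. The same argument for the second step gives $\|\widehat\theta_t-\theta^*\|=O(m^{-1/2}\log t)$.

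**Linearization.** Let $\widetilde G_k$ be the sample Jacobian at any point of the segment from $\theta^*$ to $\widehat\theta_t$, or its average over that segment. The smallest eigenvalue of $I$ is at least $m/C$, so
$$\big\|\sqrt{n_k}(\widetilde G_k-G_k)I^{-1/2}\big\|=O\big(t^{1/4-\gamma}m^{-1/2}+t^{1/2}m^{-1}\log t\big)=\delta_t .$$
The matrices $\sqrt{n_k}G_kI^{-1/2}$ are bounded. Expand the second-step first-order condition, multiply by $I^{-1/2}$, and use (10). With $\widehat I$ the plug-in version of $I$, this gives
$$I^{1/2}(\widehat\theta_t-\theta^*)=I^{-1/2}S_t+\delta_t,\qquad I^{-1/2}\widehat II^{-1/2}=\mathrm{Id}+\delta_t .$$
Finally, $\sqrt{\tau_t}I^{-1/2}c$ is a unit vector. Since $\tau_t=O(t)$, replacing $c$ by $\nabla f$ at any point of the segment changes this vector by $O(t^{1/2}m^{-1}\log t)=\delta_t$. Both claims follow, and so does $Z_t=O(\log t)$. ∎

*Proof of Theorem 4.*

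**Integral test.** In the convergent case, truncate $\phi$ as in Appendix C and apply Theorem 2(a) to $\phi(\tau/2)-1/\phi(\tau/2)$, for large $\tau$. In the divergent case, we may assume $\phi\ge1$, and we apply Theorem 2(b) to $\phi(2\tau)+1/\phi(2\tau)$. These changes preserve convergence and divergence of the integral, respectively. At the relevant times $\phi=O(\log t)$, so the margin $1/\phi$ dominates the errors in Proposition 1.

**Coverage.** Put $a_j=e^j\tau_0$, and let $z_j$ be the thresholds of Section 5. By Proposition 1, with probability tending to one as $\tau_0\to\infty$, all $j,t$ with $\widehat\tau_t\in[a_j,a_{j+1}]$ satisfy
$$\tau_t\in[0.9a_j,3.6a_j],\qquad|\widehat Z_t-Z_t|\le a_j^{-\epsilon/2}.$$
Apply the last assertion of Theorem 3 with $z=z_j-a_j^{-\epsilon/2}$. Since $z_j=O(\sqrt{\log(j+2)})$, the resulting bound is $(1+o(1))\alpha q_j$, uniformly in $j$. Summing over $j$ proves the coverage claim.

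**Crossing probability.** For fixed $z$ and $a\to\infty$, Proposition 1 places the event between two events of Theorem 1, up to vanishing probability. These have thresholds $z\pm z^{-2}$ and window ratios arbitrarily close to $R$. The change in threshold multiplies (2) by $1+o(1)$ as $z\to\infty$. This gives the upper bound.

For the lower bound, repeat the three-step run of Section B.2, for the smaller event, at geometric scales with a sufficiently large ratio. Each run starts by raising all counts to a common deterministic level and then uses only the score sums. Its crossing probability is therefore that of a fresh run. The resulting policy is balanced, hence admissible, and the lower bound of Section B.2 applies. ∎
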